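# Beyond GYM: Conditional and Semiring Round Lower Bounds for Bounded-Width Joins

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GYM algorithm of Afrati, Joglekar, Ré, Salihoglu and Ullman computes any bounded-width join of $n$ relations in $O(\log n)$ rounds, with communication polynomial in the input size IN and the output size OUT. We ask how far this round count can be lowered for each individual query while communication stays polynomial. We consider full joins without self-joins, fix the query as IN grows, and give each machine memory $\mathrm{IN}^{1/\epsilon}$. Assuming the one-cycle versus two-cycles conjecture, we show that:

1. For queries of bounded width and arity at most a constant $\kappa$, and for $\epsilon>3\kappa$, the optimal number of rounds is $\Theta(\mathrm{td}(Q))$, where $\mathrm{td}(Q)$ is the treedepth of the query.
2. For every $\epsilon>1$ and with no bound on arity, a class of bounded-width queries can be computed in a constant number of rounds if and only if it excludes long induced paths and large *bushes*, a branching pattern that we introduce.

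The upper bounds need no conjecture. The lower bounds also hold unconditionally for semiring algorithms that compute the sum-product version of the query, the second one for $\epsilon>2$.

## 1 Introduction

A distributed join proceeds in rounds of local computation and communication. Afrati et al. [1] showed that polynomial communication buys a logarithmic number of rounds. Their algorithm GYM evaluates a query along a generalized hypertree decomposition (GHD). Their transformation Log-GTA turns a GHD of width $w$ and intersection width $iw$ into one of width $\max(w,3iw)$ and depth $O(\log n)$.

As they point out, this leaves a gap to the lower bounds of Beame, Koutris and Suciu [2]. For tree-shaped queries, those bounds are logarithmic in the diameter. They match GYM on chains but are exponentially smaller on balanced binary trees. They give only a constant when the diameter is bounded.

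This paper gives lower and upper bounds for every bounded-width query. Throughout, queries are connected full joins without self-joins, machines have memory $M=\mathrm{IN}^{1/\epsilon}$, and the query $Q$ is fixed while IN grows. The notation $O_Q(\cdot)$ hides factors that depend on $Q$. **Bounds on rounds never hide such factors.** An *$(r,c)$-algorithm* uses $r\ge1$ rounds and $O_Q((\mathrm{IN}+\mathrm{OUT})^c)$ machines and communication.

With polynomially many machines, a superconstant round lower bound for a problem in P would separate $\mathrm{NC}^1$ from P [17]. We therefore prove each lower bound twice. One version covers all algorithms under the standard one-cycle versus two-cycles conjecture (Conjecture 4). The other is unconditional and covers semiring algorithms for the sum-product version of $Q$ (Section 3.2).

### 1.1 Bounded Arity: Treedepth

▶ **Main Result 1.** Fix $w$, $\kappa$, $c$ and $\epsilon>3\kappa$. Let $Q$ have arity at most $\kappa$ and a GHD of width $w$ and intersection width $iw$. Every $(r,c)$-algorithm for $Q$ has $r=\Omega(\mathrm{td}(Q))$, assuming Conjecture 4, and unconditionally for semiring algorithms. Conversely, $O(\mathrm{td}(Q))$ rounds suffice with communication $O_Q((\mathrm{IN}^{\max(w,3iw)}+\mathrm{OUT})^2/M)$.

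The upper bound has the same dependence on IN, OUT and $M$ as GYM with Log-GTA. In this setting, then, their $\log n$ can be lowered to $\mathrm{td}(Q)$ and no further.

▶ **Example 1.** Let $BT_h$ have a binary relation for each edge of a complete binary tree of height $h$. On matching databases, which have no skew, $O(\log h)=O(\log\log n)$ rounds suffice [2]. The treedepth is $h+1$, so under Conjecture 4 and for $\epsilon>6$, arbitrary databases need $\Omega(\log n)$ rounds.

### 1.2 Unbounded Arity: A Dichotomy

GHDs are designed for relations of any arity. There treedepth is the wrong measure, since a single wide relation already makes it large. In Section 6 we define the *bush number* $\beta(Q)$. It is the largest $h$ such that $Q$ has an induced path on $h$ attributes or a bush with branching $h^2$ and height $h$.

▶ **Main Result 2.** Fix $w$ and $\epsilon>1$, and let $Q$ have width at most $w$ and bush number $\beta$. Then $Q$ can be computed in $O(\beta^5)$ rounds with communication $O_Q(\mathrm{IN}^{O(\beta^5)}+\mathrm{OUT})$. For each fixed $c$, every $(r,c)$-algorithm has $r=\Omega(\log\beta)$, assuming Conjecture 4, and unconditionally for semiring algorithms if $\epsilon>2$.

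Under either hypothesis, one pair $(r,c)$ serves a whole class of bounded-width queries exactly when $\beta$ is bounded on the class.

To see where this line falls, take a complete $\sigma$-ary tree of height $h$. The *ancestor query* $A_{\sigma,h}$ has the non-root nodes as attributes. Each internal node $v$ has one relation, on the children of $v$ and the attributes on the path from the root to $v$. These queries are acyclic, and their induced paths have at most four attributes. Appendix B verifies these facts and the structural claims in the next two examples.

▶ **Example 2.** Every constant-width GHD of $A_{2,h}$ has depth $\Omega(\log n)$. Yet $\beta(A_{2,h})\le4$, so a constant number of rounds and a fixed polynomial communication bound suffice for all $h$.

▶ **Example 3.** The query $A_{h^2,h+1}$ has diameter at most three, but its bush number is at least $h$. With a fixed communication exponent it needs $\Omega(\log h)$ rounds under Conjecture 4, and semiring algorithms need $\Omega(h)$.

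## 2 Related Work

**Distributed Joins.** The closest results are the upper bounds of [1] and the lower bounds of [2]. The multiround bounds of [2] restrict how tuples are formed and routed. Later work such as [10] mainly minimizes the load per machine and treats the number of rounds as a constant. Hu and Yi [11] use the semiring model for load lower bounds on sum-product queries.

**Conditional Lower Bounds.** Nanongkai and Scquizzato [15] study the cycle conjecture with polynomially many machines. Behnezhad et al. [3] derive from the conjecture a connectivity lower bound that is logarithmic in the diameter. Like them, we apply a hypothetical fast algorithm repeatedly to shorten a cycle.

**Treedepth and Formulas.** For bounded arity, treedepth governs the space complexity of queries [5] and the size of monotone arithmetic formulas [13]. Schoell and Vinall-Smeeth [18] show that it also governs the size of the factorised formulas of Olteanu and Závodný [16], and they introduce several depth measures for unbounded arity. Formula lower bounds do not directly bound rounds, because a machine is a gate with $M$ inputs and unlimited computing power.

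**Techniques.** Our embeddings follow Marx [14], whose work also introduced splitting a database by frequencies to beat every fixed decomposition. Our hard queries encode the tree evaluation problem of Cook et al. [6]. Section 5 uses a theorem of Czerwiński, Nadara and Pilipczuk [7]. It also uses the device of keeping two boundaries per subtree, familiar from shallow tree decompositions [4]. The semiring argument uses parse trees in the manner of Jerrum and Snir [12].

## 3 Preliminaries

### 3.1 Queries and Decompositions

A query has a set $V$ of attributes and $n$ relations. We write $e\subseteq V$ for the attributes of a relation and $R_e$ for its tuples. Two attributes are *adjacent* if they share a relation. Connectivity, induced paths and treedepth refer to this graph, and connected sets are nonempty. Two attributes or sets of attributes **touch** if some relation meets both.

The **treedepth** of the empty graph is 0. For a connected graph $G$ it is $1+\min_a\mathrm{td}(G-a)$, and otherwise it is the maximum over the components.

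A **GHD** is a rooted tree $T$ with a bag $\chi(t)\subseteq V$ at each node. Every relation lies in a bag, and the bags containing any one attribute form a subtree. The GHD has **width** at most $w$ if every bag is covered by $w$ relations. The *separator* $S_y$ of a tree edge $y$ is the intersection of the bags at its ends. The **intersection width** is at most $iw$ if every separator is covered by $iw$ relations. The width of a query is the least width of its GHDs.

The nodes whose bags meet a connected set $F$ form a subtree, whose highest node is the **top** of $F$. An attribute is *strictly below* $t$ if its top is a proper descendant of $t$.

### 3.2 Cost Models

As in [1], a machine receives at most $M$ words per round, computes anything it likes, and may send any amount. Data kept for the next round counts as received. Machines share random bits, and algorithms succeed with probability at least $2/3$. We let IN be any known upper bound on the number of input tuples. Sorting and prefix sums on $X$ items take $O(\log_M X)$ rounds with $O(X)$ communication per round [9].

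In the **sum-product version** of $Q$, each input tuple carries its own variable. The task is to form the polynomial $P$ that sums, over all answers, the product of the variables of the $n$ tuples in the answer. A **semiring $(r,c)$-algorithm** runs for $r$ rounds and communicates $O_Q(\mathrm{IN}^c)$ polynomials, each counted as one word. A machine forms new polynomials from those it receives using only $+$, $\times$, 0 and 1. Its routing and its operations may depend arbitrarily on the whole database, at no cost.

### 3.3 The Assumption

▶ **Conjecture 4** (see [15, 17]). *For all constants $\delta<1$ and $k$ there is $\gamma>0$ with the following property. No algorithm with $N^k$ machines, each sending and receiving $N^\delta$ words per round, distinguishes an $N$-cycle from two $N/2$-cycles in $\gamma\log N$ rounds for all large even $N$.*

### 3.4 Evaluating a GHD

For a fixed query, the standard method of counting and then numbering the answers removes the additive $\log n$ from GYM's round count.

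▶ **Lemma 5.** *Given a GHD of width $W$ and depth $d$, the query $Q$ can be computed in $O(\epsilon W(d+1))$ rounds with communication $O_Q((\mathrm{IN}^W+\mathrm{OUT})^2/M)$. Its sum-product version has a semiring algorithm with the same round bound and communication $O_Q(\mathrm{IN}^W)$.*

**Proof.** Assign each relation to one bag that contains it. At each node, join the covering relations, project onto the bag, and filter by the assigned relations. The resulting tables have at most $\mathrm{IN}^W$ rows each, and their join is $Q$.

Going up the tree, count the extensions of each row to the subtree below it. The count is the product, over the children, of the summed counts of the matching rows. Also compute prefix sums within each group of rows that agree on the separator to the parent. Each level takes $O(\epsilon W)$ rounds. If each row is weighted by the variables of its assigned tuples, the same pass computes $P$.

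Going down, process one request per node for each $i\le\mathrm{OUT}$. A request names a group and an index. The prefix sums identify a row, and the remaining offset, read in mixed radix, gives the indices for the children. To match requests with rows in one round, cut both into blocks of $M/2$ words and give each pair of blocks a machine. Finally, the rows found for $i$ are sent to machine $i$. ◀

## 4 Lower Bounds from Embeddings

An **embedding** $\psi$ of a query $Q_0$ in $Q$ maps each attribute $x$ of $Q_0$ to a connected set $\psi(x)\subseteq V$. It maps each relation $f$ of $Q_0$ to a relation $\psi(f)$ that meets $\psi(x)$ for all $x\in f$. The images may overlap. Let $X_e=\{x:\psi(x)\cap e\ne\emptyset\}$. The **congestion** of $\psi$ is $\max_e|X_e|$.

▶ **Lemma 6.** *Given an embedding and a database $I_0$ for $Q_0$ over the domain $[q]$, there is a database $I$ for $Q$ whose answers correspond bijectively to those of $I_0$. Its relation $R_e$ has one tuple for each assignment $X_e\to[q]$ that satisfies all relations of $Q_0$ contained in $X_e$.*

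**Proof.** In the tuple for such an assignment, attribute $a$ holds the restriction to $\{x:a\in\psi(x)\}$. In an answer of $I$, adjacent attributes of $\psi(x)$ agree on $x$. Since $\psi(x)$ is connected, $x$ gets a single value. Each $f$ is enforced by $R_{\psi(f)}$. Conversely, an answer of $I_0$ restricts to a tuple of every $R_e$. ◀

The **tree evaluation query** $TE_{\sigma,L}$ has the nodes of a complete $\sigma$-ary tree of height $L$ as attributes. Each internal node has a relation on itself and its children. In particular, $TE_{1,L}$ is the chain of $L$ binary relations.

▶ **Theorem 7.** *Assume Conjecture 4, and fix $c$ and $1\le\theta<\epsilon$. Suppose that $TE_{\sigma,L}$ embeds in $Q$ with congestion at most $\theta\sigma$ for some $\sigma\ge1$, or that $Q$ has an induced path on $L+1$ attributes. Then every $(r,c)$-algorithm for $Q$ has $r=\Omega(\log L)$, with a constant depending only on $c,\theta,\epsilon$.*

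**Proof.** We may assume $L\ge3$. We first use the algorithm to compose permutations $\pi_1,\dots,\pi_{L-1}$ of $[N]$. Let $\pi_L$ be the identity. Write the elements of $[N]$ with $\sigma$ digits in base $q=\lceil N^{1/\sigma}\rceil$, and fix a starting point $p_0\in[N]$.

Consider a node of height $i\ge1$ that is the $j$-th child of its parent, taking $j=1$ for the root. Its relation has one tuple for each $p\in[N]$. In that tuple the children hold the digits of $p$, and the node holds digit $j$ of $\pi_i(p)$. At height 1 we keep only the tuple for $p=p_0$. By induction on height there is exactly one answer, and in it the root's children spell $\pi_{L-1}\cdots\pi_1(p_0)$.

Lemma 6 gives a database for $Q$ with $O_Q(q^{\theta\sigma})=O_Q(N^\theta)$ tuples and one answer. For an induced path, take $\sigma=1$ and map the chain onto the path. Each $X_e$ then has at most one element or is a relation of the chain, so there are only $O_Q(N)$ tuples.

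Fix $\delta\in(\theta/\epsilon,1)$ and work in the model of Conjecture 4. We can build the database in $O(1)$ rounds by listing the assignments to all $X_e$ and checking them by sorting. Each round of the join algorithm can also be simulated in $O(1)$ rounds. Indeed, a machine holds only $O_Q(N^{\theta/\epsilon})$ words, so a broadcast tree can copy them to polynomially many helpers that share its sending.

Do this for all $p_0$ in parallel. For each, take the majority of $O(\log N)$ independent runs, aborting runs that exceed their resources. With high probability, this composes $\ell=L-1$ permutations in $O(r)$ rounds on $N^{O(1)}$ machines. For large $N$, both hidden constants depend only on $c,\theta,\epsilon$.

Now take an instance of the cycle problem with $N$ vertices. Let $\pi$ be the permutation of its $2N$ directed edges that advances each by one step. Then $\pi^{N/2}$ is the identity exactly when there are two cycles. Horner's rule in base $\ell$ computes this power with two compositions per digit. The total is $O(r(1+\log N/\log\ell))$ rounds, so Conjecture 4 gives $r=\Omega(\log\ell)$. ◀

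The unconditional counterpart is proved in Appendix A.

▶ **Theorem 8.** *Fix $c\ge1$ and $1\le\theta<\epsilon$. There is a constant $J$ such that the following holds whenever $TE_{\sigma,L}$ embeds in $Q$ with congestion at most $\theta\sigma$. Every semiring $(r,c)$-algorithm for $Q$ has $r=\Omega(\log L)$ if $\sigma=1$, and $r=\Omega(L)$ if $\sigma\ge J$.*

## 5 Bounded Arity

### 5.1 Long Chains in Shallow Queries

A query with only short paths may still contain a long walk that visits each relation only a few times. We obtain such a walk from the following theorem.

▶ **Theorem 9** ([7, Theorem 1.4]). *Every graph $G$ has a subgraph that is a tree of maximum degree at most 3 and treedepth at least $\log_3\!\big(\tfrac{1+\sqrt5}{2}\big)\cdot\mathrm{td}(G)/(\mathrm{tw}(G)+1)$, where $\mathrm{tw}$ is treewidth.*

▶ **Lemma 10.** *If $Q$ has width at most $w$ and arity at most $\kappa$, then a chain $TE_{1,L}$ with $\log(L+2)=\Omega(\mathrm{td}(Q)/(\kappa w))$ embeds in $Q$ with congestion at most $3\kappa$.*

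**Proof.** Bags have at most $\kappa w$ attributes, so $\mathrm{tw}(Q)+1\le\kappa w$. Let the tree from Theorem 9 have $k$ vertices. Repeatedly removing centroids shows that its treedepth is at most $\log_2(2k)$.

Starting at a leaf, walk around the tree so that each edge is traversed twice. The walk has $L=2k-2$ steps and visits each vertex at most three times. Map the $i$-th attribute of the chain to the $i$-th vertex of the walk. Every relation then meets at most $3\kappa$ images. ◀

### 5.2 TD-GTA

The matching upper bound comes from a transformation that we call *TD-GTA*. It has the width guarantee of Log-GTA, but treedepth decides where it cuts.

▶ **Lemma 11.** *If $Q$ has a GHD of width $w$ and intersection width $iw$, then it has one of width at most $\max(w,3iw)$ and depth at most $6\,\mathrm{td}(Q)$.*

**Proof.** A *piece* is a subtree $T'$ of $T$ with at most two *border edges*, the edges of $T$ that leave it. Let $\partial T'$ be the union of their separators. An attribute is *interior* to $T'$ if all its bags are in $T'$. Every other attribute occurring in $T'$ lies in $\partial T'$.

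A *task* is a pair $(T',C)$, where $C$ is a component of the interior attributes of $T'$. Let $\Gamma(C)$ be the attributes outside $C$ that touch it. They occur in $T'$ but are not interior, so $\Gamma(C)\subseteq\partial T'$. For each task we build a decomposition of $C\cup\Gamma(C)$. Its root bag will contain $\Gamma(C)$, and every relation meeting $C$ will lie in a bag. The first task is $(T,V)$.

**Splitting a task.** Let $y,z$ be the border edges, and let $t\in T'$ lie on the path between them. Let $y',z'$ be the edges at $t$ leading toward $y,z$, possibly $y,z$ themselves. If a border edge is missing, $t$ may be any node of $T'$, and the corresponding separators are empty. Create a path of three nodes with the following bags from the top down, each intersected with $C\cup\Gamma(C)$:
$$S_y\cup S_{y'}\cup S_z,\qquad S_{y'}\cup S_{z'}\cup S_z,\qquad \chi(t).$$
Each bag is covered by $\max(w,3iw)$ relations. Since $S_y\cap\chi(t)\subseteq S_{y'}$, an attribute in the first and third bags is also in the second.

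Each component $T''$ of $T'-t$ is a piece, and $\partial T''$ lies in one of the three displayed sets. Each component $C'$ of $C\setminus\chi(t)$ forms a task with one such $T''$. Solve that task recursively and hang the result below the corresponding node. The attributes of $C'$ occur nowhere else, and those of $\Gamma(C')$ occur at both ends of the new edge. So the bags containing each attribute remain connected.

A relation $e$ that meets some $C'$ is handled recursively. Suppose instead that $\emptyset\ne e\cap C\subseteq\chi(t)$. Then $e$ lies in $\chi(t)$ or in a bag of some $T''$. In the second case none of its attributes is interior to $T''$, so $e\subseteq\partial T''$. Either way $e$ lies in one of the three new bags.

**Choosing the splits.** Pick $a\in C$ with $\mathrm{td}(C-a)<\mathrm{td}(C)$, and a node $u$ whose bag contains $a$. Split at $u$ if this is allowed. Otherwise, split at the node of the $y$–$z$ path nearest to $u$. If $a$ survives, its new piece contains $u$ and has one border edge, so we can now split at $u$. Thus the treedepth of every remaining task has dropped after at most six levels. ◀

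▶ **Theorem 12 (First Main Result).** *Fix $w,\kappa,c$ and $\epsilon>3\kappa$. Let $Q$ have arity at most $\kappa$ and a GHD of width $w$ and intersection width $iw$. Then $Q$ can be computed in $O(\mathrm{td}(Q))$ rounds with communication $O_Q((\mathrm{IN}^{\max(w,3iw)}+\mathrm{OUT})^2/M)$, and it has a semiring $(O(\mathrm{td}(Q)),\max(w,3iw))$-algorithm. Every $(r,c)$-algorithm has $r=\Omega(\mathrm{td}(Q))$, assuming Conjecture 4, and unconditionally for semiring algorithms.*

**Proof.** The upper bounds follow from Lemmas 11 and 5. For the lower bounds, apply Theorems 7 and 8 to the embedding of Lemma 10, with $\sigma=1$ and $\theta=3\kappa$. ◀

## 6 Bushes

### 6.1 Bushes Are Hard

A **$(\sigma,0)$-bush** is any connected set of attributes. For $i\ge1$, a **$(\sigma,i)$-bush** is a connected set $F$ containing connected sets $P_1,\dots,P_\sigma$ and $(\sigma,i-1)$-bushes $F_j\subseteq P_j$ such that:

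1. some relation meets all of $P_1,\dots,P_\sigma$;
2. $F_j$ does not touch $P_k$ whenever $j\ne k$.

The sets $P_j$ may overlap, and any connected superset of a bush is a bush. The **bush number** $\beta(Q)$ is the largest $h$ such that $Q$ has an induced path on $h$ attributes or an $(h^2,h)$-bush.

▶ **Lemma 13.** *If $F$ is a $(\sigma,i)$-bush, then $TE_{\sigma,i}$ embeds in $Q$ with congestion at most $\sigma+i$. The root is mapped to $F$, and all other attributes are mapped to subsets of $F$.*

**Proof.** The case $i=0$ is immediate. For $i\ge1$, embed the $j$-th subtree in $F_j$ by induction, and enlarge the image of its root from $F_j$ to $P_j$. Map the new root to $F$, and map its relation to the one given by condition 1.

A relation that meets $F_j$ misses every $P_k$ with $k\ne j$. It already met the image that we enlarged, so it now meets at most $(\sigma+i-1)+1$ images. A relation that meets no $F_j$ can meet only the images $F,P_1,\dots,P_\sigma$. ◀

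### 6.2 Queries Without Bushes

The next lemma is the structural core of the dichotomy. Its greedy step adapts the classical bottom-up argument for hitting subtrees of a tree [8].

▶ **Lemma 14.** *Let $Q$ have width at most $w$ and no induced path on $h$ attributes. Let $U\subseteq V$ contain no $(\sigma,i+1)$-bush. Then there are sets $B_1,B_2,\ldots\subseteq U$, called targets, such that:*

1. *each target is covered by $w$ relations;*
2. *every $(\sigma,i)$-bush in $U$ meets a target;*
3. *every connected $C\subseteq U$ has a subset of at most $3w\sigma h^2$ attributes that meets every target met by $C$.*

**Proof.** Fix a GHD of width $w$. Let $U_j=U\setminus(B_1\cup\dots\cup B_{j-1})$. As long as $U_j$ contains a $(\sigma,i)$-bush, choose one whose top $t_j$ is deepest. Among the $(\sigma,i)$-bushes in $U_j$ with top $t_j$, let $F_j$ be maximal under inclusion. Set
$$B_j=\{a\in U\cap\chi(t_j): a\text{ touches }F_j\}.$$
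Since $B_j$ meets $F_j$, the process ends. Properties 1 and 2 then hold.

Every relation that meets $F_j$ lies in a bag at or below $t_j$. Hence:

$(*)$ An attribute of $U\setminus B_j$ that touches $F_j$ is strictly below $t_j$.

**Claim A. No two of the sets $F_j$ touch.** Let $a\in U_j\setminus B_j$ touch $F_j$. By $(*)$, $F_j\cup\{a\}$ is a bush with top $t_j$, so $a\in F_j$ by maximality. Now suppose that $F_k$ touches $F_j$, where $k>j$. Since $F_k$ is a connected subset of $U_j\setminus B_j$, it follows that $F_k\subseteq F_j\setminus B_j$. By $(*)$ its top is deeper than $t_j$, contradicting the choice of $t_j$.

**Claim B. Each $a\in U$ touches $F_j$ for at most $w$ indices $j$ with $a\notin B_j$.** By $(*)$, all the corresponding nodes $t_j$ are proper ancestors of the top of $a$. Let $t$ be the lowest of them. Each such $F_j$ meets a bag containing $a$, which is below $t$. It also meets $\chi(t_j)$, which is at or above $t$. So it meets $\chi(t)$. This bag is covered by $w$ relations, and by Claim A each of them meets at most one $F_j$.

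For property 3, let $Z\subseteq C$ be a minimal connected set that meets every target met by $C$. We may assume $|Z|>1$. Take a breadth-first tree of $Z$ with root $a_0$. For each leaf $a\neq a_0$, let $p_a$ be the tree path from $a_0$ to $a$. It is induced, so it has fewer than $h$ attributes. The set $Z-a$ is connected, so minimality gives an index $j(a)$ with $Z\cap B_{j(a)}=\{a\}$. These indices are distinct.

Draw an arc from a leaf $a$ to another leaf $b$ if $p_a$ touches $F_{j(b)}$. The path $p_a$ avoids $b$, so it avoids $B_{j(b)}$. By Claim B, every out-degree is at most $wh$. The underlying undirected graph is therefore $2wh$-degenerate, and it can be colored with $2wh+1$ colors.

If there are at least $\sigma(2wh+1)$ leaves, then some $\sigma$ of them have no arcs between them. For these leaves, put $P_a=p_a\cup F_{j(a)}$. This set is connected because $a$ touches $F_{j(a)}$. Any relation containing $a_0$ meets every $P_a$. By Claim A and the absence of arcs, $F_{j(b)}$ does not touch $P_a$ for $a\ne b$. So the union of the $P_a$ is a $(\sigma,i+1)$-bush in $U$, a contradiction.

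The paths $p_a$ cover $Z$, and hence $|Z|\le\sigma(2wh+1)h\le3w\sigma h^2$. ◀

## 7 Probe-Join

Let $Q$ have width at most $w$, and put
$$h=\beta(Q)+1,\quad \sigma=h^2,\quad s=3wh^4,\quad m=\max(|V|,\lceil4\epsilon s\rceil),\quad K=\lceil\mathrm{IN}^{1/m}\rceil.$$
Our algorithm, *Probe-Join*, guesses hashed attribute values one base-$K$ digit at a time. We will show that each relation can absorb only $O(m)$ guesses. By Lemma 14, a set of $s$ guesses makes progress on all remaining targets at once. Together these facts keep the search tree polynomial.

### 7.1 Probes

For each attribute and each of its values, draw a *hash* of $3m$ independent uniform digits from $[K]$. A **pattern** $p$ assigns a string $p(a)$ of digits to each attribute $a$. Let $R_e[p]$ consist of the tuples of $R_e$ in which, for every $a\in e$, the hash of the value of $a$ begins with $p(a)$.

A value is a **candidate** for $a$ under $p$ if, for some $e\ni a$, it is the value of $a$ in at least a $1/K$ fraction of a nonempty $R_e[p]$. There are at most $nK$ candidates, which we list in sorted order.

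A **probe** of $a$ under $p$ has $(n+1)K$ possible outcomes:

- **Fix $j$**, for $j\in[nK]$: the value of $a$ is the $j$-th candidate. The attribute becomes *fixed*, and $p$ is unchanged.
- **Digit $d$**, for $d\in[K]$: the value of $a$ is not a candidate, and its next hash digit is $d$. We append $d$ to $p(a)$.

For a given answer whose hashes extend $p$, exactly one outcome is true. The pattern can be read off the outcomes without looking at the data. This will let us compute all candidate lists simultaneously.

### 7.2 The Search Tree

The tree alternates between *states* and *options*. A state records a history of probes and outcomes, a connected set $C$ of unfixed attributes, and a stage $i$. It also records a set $U\supseteq C$ with no $(\sigma,i+1)$-bush, together with the targets that Lemma 14 gives for $U$. The root has an empty history, $C=U=V$, and $i=h-1$.

A state is expanded as follows.

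1. While $C$ meets no target, set $U=C$, decrease $i$ by one, and take the new targets. This is valid because $C$ then contains no $(\sigma,i)$-bush. The stage stays nonnegative because $C$ is itself a $(\sigma,0)$-bush.
2. Choose $Z\subseteq C$ of size at most $s$ that meets every target met by $C$. Probe the attributes of $Z$ in a fixed order, and create one option for each sequence of outcomes.
3. An option is *cut* if, over its whole history, the attributes of some relation have received at least $3m$ Digit outcomes in total. A cut option has no children. Any other option has one child state for each component of the unfixed attributes of $C$.

The shape of this tree depends only on $Q$, $m$ and $K$.

▶ **Lemma 15.** *Every path from the root contains at most $4mwh$ states. The tree has $O_Q(\mathrm{IN}^{4wsh})$ nodes.*

**Proof.** Suppose that $k$ states on a path probe during the same stage. Take a target $B$ met by the set $C$ of the last one. The sets $C$ only shrink, so all $k$ states probe an attribute of $B$. The options following the first $k-1$ of them are not cut, and $B$ is covered by $w$ relations. So these options give $B$ at most $(3m-1)w$ Digit outcomes and at most $|V|\le m$ Fix outcomes. Hence $k\le4mw$.

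There are at most $h$ stages. Each state has $O_Q(K^s)$ grandchildren, and $K^m=O_Q(\mathrm{IN})$. ◀

An option is **valid** if it is not cut and both of the following hold:

- Each of its Fix outcomes names an existing candidate that was not a candidate at any earlier probe of the same attribute in its history.
- Each relation whose last unfixed attribute is fixed by this option contains the resulting tuple.

A **derivation** chooses one valid option at the root and, recursively, one at every child state of a chosen option.

▶ **Lemma 16.** *With probability $1-O_Q(1/\mathrm{IN})$, derivations correspond bijectively to the answers of $Q$.*

**Proof.** A derivation fixes each attribute exactly once. The unfixed attributes of a relation always stay in one component, so each relation is checked exactly once. The derivation therefore yields an answer.

All outcomes in the derivation are true of this answer. Indeed, a fixed value matches the recorded digits because it is a candidate, and validity ensures that it was not a candidate earlier. An answer has only one true outcome at each probe, so different derivations yield different answers.

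Conversely, following the true outcomes of an answer gives a derivation unless we reach a cut option. To bound that event, fix a relation $e$, a tuple $\tau\in R_e$, and a sequence $a_1,\dots,a_{3m}$ of attributes of $e$. Let $p_0$ be the empty pattern. Obtain $p_k$ from $p_{k-1}$ by appending the next hash digit of $\tau[a_k]$ at $a_k$. Call step $k$ *light* if less than a $1/K$ fraction of $R_e[p_{k-1}]$ agrees with $\tau$ on $a_k$. The set $R_e[p]$ depends only on the part of $p$ inside $e$. So if an answer reaches a cut option, then all $3m$ steps are light for some such choice.

Let $Y_k=|R_e[p_k]|$ if the first $k$ steps are light, and let $Y_k=0$ otherwise. Condition on the digits of all values at the positions read in the first $k-1$ steps. This determines $Y_{k-1}$ and whether step $k$ is light. If it is, the tuples that agree with $\tau$ on $a_k$ form less than a $1/K$ fraction. Each other tuple survives the new digit with probability $1/K$. Thus $\mathbb E[Y_k]\le(2/K)\,\mathbb E[Y_{k-1}]$, and
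$$\mathbb E[Y_{3m}]\le \mathrm{IN}\,(2/K)^{3m}\le 8^m/\mathrm{IN}^2.$$
If all steps are light, then $Y_{3m}\ge1$ because $\tau$ survives. Markov's inequality and a union bound over at most $\mathrm{IN}\cdot|V|^{3m}$ choices complete the proof. ◀

### 7.3 Evaluating the Tree

▶ **Theorem 17 (Second Main Result).** *Fix $\epsilon>1$. A query of width at most $w$ and bush number $\beta$ can be computed in $O(w^2\beta^5)$ rounds with communication $O_Q(\mathrm{IN}^{O(w^2\beta^5)}+\mathrm{OUT})$. Its sum-product version has a semiring algorithm with the same bounds, without the term OUT. For each fixed $c$, every $(r,c)$-algorithm has $r=\Omega(\log\beta)$, assuming Conjecture 4, and unconditionally for semiring algorithms if $\epsilon>2$.*

**Proof.** Probe-Join has three phases.

**Validity Phase.** Give each option its own group of machines and a copy of the input. The group reads the $O_Q(1)$ patterns off the option's history and computes all their candidate lists in parallel by sorting. It then decides whether the option is valid. This takes $O(\epsilon)$ rounds.

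**Counting Phase.** The count of a state is the sum of the counts of its options. The count of a valid option is the product of the counts of its children, and an invalid option has count 0. Every count fits in $O_Q(1)$ words.

Divide the tree into layers of $\lfloor m/(2\epsilon s)\rfloor$ levels of states. Each connected fragment of a layer, together with the states just below it, has $O_Q(K^{m/(2\epsilon)})=O_Q(\sqrt M)$ nodes. It therefore fits on one machine. By Lemma 15 there are $O(\epsilon wsh)$ layers, which we evaluate from the bottom, one per round. If each valid option is also multiplied by the variables of the tuples it checks, this phase computes $P$.

**Output Phase.** Number the derivations by taking the options of a state in order and using mixed radix across the children of an option. Whether derivation $i$ uses a given option depends only on $i$ and on the counts of the nodes on the option's root path and of their siblings. These are $O_Q(K^s)=o(M)$ words.

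Send these counts to one machine for each option. For every $i$ whose derivation uses the option, that machine sends the values fixed there to machine $i$. Machine $i$ receives $O_Q(1)$ words and outputs one answer.

Correctness follows from Lemma 16. The costs follow from Lemma 15, since $wsh=3w^2h^5$.

For the lower bounds, first suppose that $Q$ has an induced path on $\beta$ attributes. Theorem 7 applies directly. The chain also embeds with congestion 2, so Theorem 8 applies with $\theta=2$ when $\epsilon>2$.

Otherwise $Q$ has a $(\beta^2,\beta)$-bush. By Lemma 13, $TE_{\beta^2,\beta}$ embeds with congestion at most $(1+1/\beta)\beta^2$. Once $\beta$ exceeds a constant, Theorems 7 and 8 both apply with $\theta=(1+\epsilon)/2$. For smaller $\beta$ the bound is trivial. ◀

## 8 Conclusions and Future Work

Under the cycle conjecture, and unconditionally in the semiring model, we have located the limits of GYM's round bound for fixed bounded-width queries with polynomial communication. For bounded arity $\kappa$ and $\epsilon>3\kappa$, the right number of rounds is the treedepth. For arbitrary arity, long induced paths and bushes are the only obstacles to constant rounds, with $\epsilon>2$ required in the semiring case.

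Three questions remain. First, the bounds $\Omega(\log\beta)$ and $O(\beta^5)$ are far apart, and a tight bound for unbounded arity needs a finer parameter. Second, the communication exponent of Probe-Join grows with $\beta$, and we would like it to depend on the width alone. Third, we do not know whether the treedepth lower bound holds for all $\epsilon>1$.

## References

1. F. Afrati, M. Joglekar, C. Ré, S. Salihoglu, J. Ullman. GYM: A multiround distributed join algorithm. ICDT 2017. arXiv:1410.4156.
2. P. Beame, P. Koutris, D. Suciu. Communication steps for parallel query processing. PODS 2013. arXiv:1306.5972.
3. S. Behnezhad, L. Dhulipala, H. Esfandiari, J. Łącki, V. Mirrokni. Near-optimal massively parallel graph connectivity. FOCS 2019.
4. H. Bodlaender, T. Hagerup. Tree decompositions of small diameter. MFCS 1998.
5. H. Chen, M. Müller. The fine classification of conjunctive queries and parameterized logarithmic space complexity. PODS 2013.
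6. S. Cook, P. McKenzie, D. Wehr, M. Braverman, R. Santhanam. Pebbles and branching programs for tree evaluation. ACM TOCT, 2012.
7. W. Czerwiński, W. Nadara, M. Pilipczuk. Improved bounds for the excluded-minor approximation of treedepth. arXiv:1904.13077.
8. A. Gyárfás, J. Lehel. A Helly-type problem in trees. Combinatorial Theory and Its Applications II, 1970.
9. M. Goodrich, N. Sitchinava, Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC 2011.
10. X. Hu, K. Yi. Instance and output optimal parallel algorithms for acyclic joins. PODS 2019.
11. X. Hu, K. Yi. Parallel algorithms for sparse matrix multiplication and join-aggregate queries. PODS 2020.
12. M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. JACM, 1982.
13. B. Komarath, A. Pandey, C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. ICALP 2022.
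14. D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. JACM, 2013.
15. D. Nanongkai, M. Scquizzato. Equivalence classes and conditional hardness in massively parallel computations. arXiv:2001.02191.
16. D. Olteanu, J. Závodný. Size bounds for factorised representations of query results. ACM TODS, 2015.
17. T. Roughgarden, S. Vassilvitskii, J. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). JACM, 2018.
18. A. T. Schoell, H. Vinall-Smeeth. A tractable circuit map for join queries. arXiv:2612.46474.

## A Proof of Theorem 8

Choose an integer $J\ge2$ with $J(1-\theta/\epsilon)>c\theta$. Let $I_0$ be the database for $TE_{\sigma,L}$ in which every relation holds all tuples over $[q]$, so that every assignment is an answer. Let $P_0$ be its polynomial. Lemma 6 gives a database $I$ for $Q$ with $\mathrm{IN}=O_Q(q^{\theta\sigma})$.

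Fix a successful run on $I$. Replace the variable of each $\tau\in R_e$ by the product of the variables of its restrictions to the relations $f$ with $\psi(f)=e$. The run now computes $P_0$. Call a machine in a given round a *gate*, and also use one gate for each substitution. There are $O_Q(q^{c\theta\sigma})$ gates in $r+O(1)$ layers. Each has at most $M=O_Q(q^{\theta\sigma/\epsilon})$ inputs.

**Parse trees.** Take an answer $\alpha$ of $I_0$. Each output of a gate is a polynomial in the gate's inputs with nonnegative coefficients. So the monomial of $\alpha$ in $P_0$ is a product of monomials taken from inputs of the last gate. Drop constant factors, and expand the others in the same way.

This gives a tree of depth $r+O(1)$. Each node carries a polynomial $g$ and the set $E$ of relations that occur in the chosen monomial of $g$. The root carries all relations, and each leaf carries one. The children of a node partition its set, and their polynomials are inputs of a single gate.

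Let $\partial E$ be the attributes that occur both in a relation of $E$ and in a relation outside $E$. Replace the chosen monomial of $g$ by any other monomial of $g$. Nothing cancels, so the result is again a monomial of $P_0$. Every monomial of $P_0$ uses one tuple from each relation, and these tuples agree on shared attributes. Hence all monomials of $g$ use exactly the relations in $E$ and agree with $\alpha$ on $\partial E$. In particular, $g$ alone determines $E$ and $\alpha|_{\partial E}$.

**A good answer.** Fix a gate and $J$ of its inputs, with repetition allowed. Suppose that they determine boundaries whose union has at least $J\sigma$ attributes. Then they occur together in the trees of at most a $q^{-J\sigma}$ fraction of the answers. The number of such choices is
$$O_Q\big(q^{c\theta\sigma+J\theta\sigma/\epsilon}\big)=o(q^{J\sigma}).$$
So for large $q$ there is an answer in whose tree *any $J$ or fewer siblings have fewer than $J\sigma$ distinct boundary attributes between them*. Fix this tree.

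**Case $\sigma=1$.** The children of a node have fewer than $J$ boundary attributes between them. Otherwise we could pick $J$ such attributes and one child for each. An interval of $\ell$ consecutive chain relations in a node's set is therefore cut into at most $J$ runs. Some child then contains an interval of length at least $\ell/J$. The depth is thus at least $\log_J L$.

**Case $\sigma\ge J$.** For a node $v$ of the $\sigma$-ary tree, let $E(v)$ be the relations in its subtree. Suppose that the set of a parse node contains $E(v)$, where $v$ has height at least 3. We claim that the set of one of its children contains $E(v')$ for some grandchild $v'$ of $v$.

Suppose not. Pick $J$ children $u$ of $v$, and let $E_u$ be the child set that contains the relation at $u$. For each of the $\sigma$ children $v'$ of $u$, some relation of $E(v')$ lies outside $E_u$. Walking down from $u$ to that relation, we cross an attribute of $\partial E_u$ in the subtree of $v'$. These subtrees are disjoint. So at most $J$ siblings have $J\sigma$ distinct boundary attributes, a contradiction.

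The height thus drops by at most two per level, and the parse tree has depth at least $\lfloor(L-1)/2\rfloor$. Since the depth is $r+O(1)$ and $r\ge1$, both cases give the stated bounds. ◀

## B The Ancestor Queries

The internal nodes of the tree, with their relations as bags, form a width-1 GHD of $A_{\sigma,h}$. For an internal node $v$, let $F(v)$ be the set of its proper descendants. This set is connected.

**Induced paths.** Let $U$ be connected, and let $v$ be the lowest node with $U\subseteq F(v)$. The subtrees of different children of $v$ are adjacent only through those children. So $U$ contains every child of $v$ whose subtree it meets. (If it meets only one subtree, this follows from the choice of $v$.) These children are pairwise adjacent, and every attribute of $U$ touches one of them. An induced path with such a dominating clique has at most four attributes.

**Bushes for $\sigma=2$.** Suppose that $A_{2,h}$ has a $(k,i)$-bush with $i\ge1$, and let $U=P_1\cup\dots\cup P_k$. By the previous paragraph, there are at most two attributes of $U$ such that every $F_j$ touches one of them. An attribute of $P_j$ touches no $F_{j'}$ with $j'\ne j$. Hence $k\le2$, and $\beta(A_{2,h})\le4$.

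**GHD depth for $\sigma=2$.** Take a GHD of width $W$, and let $j=\lfloor\log_2W\rfloor+1$. Let $v$ have height greater than $j$, and let $t$ be the top of $F(v)$. There are $2^j>W$ nodes $u$ that lie $j$ levels below $v$, and each relation meets $F(u)$ for at most one of them. So some $F(u)$ misses $\chi(t)$, and its top is deeper than $t$. Repeating this gives depth at least $\lfloor(h-1)/j\rfloor$. Since $n=2^h-1$, this is $\Omega(\log n)$ for constant $W$.

**Bushes for general $\sigma$.** If $v$ has height $i+1$, then $F(v)$ is a $(\sigma,i)$-bush. This follows by induction on $i$, taking $F_j=F(u_j)$ and $P_j=F(u_j)\cup\{u_j\}$ for the children $u_j$ of $v$. The relation at $v$ meets every $P_j$. Therefore $\beta(A_{h^2,h+1})\ge h$. Lemma 13 and Theorems 7 and 8 then give the bounds of Example 3.
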